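\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\Hrf}{\mathcal H_{\mathrm{rf}}}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{Barron Transport, Stein Transport and the Complexity of Sampling}
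\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dogariu and Bruna measure the complexity of a distribution by the least Barron cost of a drift that transports the Gaussian to it. They leave open which targets are cheap, and whether drifts from a fixed kernel space can match those of two-layer networks. We answer both questions, up to polynomial factors and a small error in total variation.

When the dynamics contain Brownian noise, the Barron cost of a target is polynomially equivalent to the size of the smallest randomized program that samples it in near-linear memory. The same is true of the Stein cost of the quadratic kernel and, for targets at the scale of the bandwidth, of the Gaussian and Mat\'ern kernels. Depth therefore replaces feature learning at polynomial cost.

Without noise, one fixed random feature kernel matches every ReLU or $\tanh$ flow up to a factor $d^{5/2}$ and a term logarithmic in the accuracy. The reason is different: this Stein distance and the ReLU Barron distance are both governed by the logarithm of the first moment and the variation of the target density. In particular, the noiseless metric does not control network size. Its ball of radius $O(d\log d)$ contains measures that need $2^{\Omega(d)}$ neurons to generate and $2^{\Omega(d)}$ samples to learn.
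\end{abstract}

\tableofcontents

\section{Introduction}

Flow and diffusion models produce a sample by moving Gaussian noise along a time-dependent drift. Many drifts lead to the same target $\pi$, and one would like to know how complex the simplest of them has to be. Dogariu and Bruna \cite{DB} recently made this a problem of optimal transport. For a normed space $\X$ of vector fields on $\R^d$ they consider
\begin{equation}\label{eq:D}
D_\X(\mu,\nu):=\inf\Big\{\int_0^1\|v_t\|_\X\,dt:\ \partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\ \rho_0=\mu,\ \rho_1=\nu\Big\}.
\end{equation}
If $\X$ is the Barron space of two-layer networks, this is the \emph{Barron transport metric}, which they propose as a proxy for the size of the best residual network generating $\nu$ from $\mu$. If $\X$ is a reproducing kernel Hilbert space (RKHS), it is the \emph{Stein metric} of \cite{DNS}, in which the features are frozen.

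Their work leaves two basic questions open. The first is which targets can be reached cheaply. The second is whether it matters that the features adapt. For infinitesimal single-index perturbations of the Gaussian, they prove that every rotation-equivariant kernel loses a superpolynomial factor. For one smooth single-index shear run for a positive time, they close the gap with a kernel tailored to the activation. They ask what happens for general neural flows.

We study both questions for (\ref{eq:D}) and for its stochastic counterpart, in which the sample follows
\begin{equation}\label{eq:sde}
dX_t=v_t(X_t)\,dt+dW_t,\qquad X_0\sim\gamma_d:=\mathcal N(0,I_d),
\end{equation}
and the drift pays $\int_0^1\|v_t\|_\X^2dt$. In both settings feature learning saves at most a polynomial factor. The two settings differ exponentially on which targets are cheap.

\subsection{Main results}

\paragraph{Transport with noise.}
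The \emph{noisy cost} of $\pi$ is the least $E$ such that (\ref{eq:sde}) reaches $\pi$, up to a prescribed error, with energy at most $E$ and inside the ball of radius $E$ (Definition \ref{def:cost}). Our main result identifies this cost.

\begin{theorem}[Noisy cost is sampling complexity, informal]\label{thm:inf1}
Let $d\ge3$. For every target $\pi$, each of the following quantities is bounded by a polynomial in any other, in $d$ and in $1/\delta$, at the price of an additional error $\delta$ in total variation \textup{(Theorem \ref{thm:noise})}:
\begin{itemize}
\item the noisy Barron cost, for any non-affine activation that is bounded and Lipschitz, or positively homogeneous;
\item the noisy Stein cost of the quadratic kernel $(1+\la x,y\ra)^2I_d$;
\item the least $S$ such that a randomized program with $S$ steps and $d\log_2S$ bits of memory samples $\pi$.
\end{itemize}
If $\pi$ is concentrated in a ball of radius $O(\sqrt d)$ and $\delta$ is not exponentially small, the list also includes the noisy Stein costs of the Gaussian and Mat\'ern kernels of bandwidth $\sqrt d$.
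\end{theorem}

Thus the targets of polynomial cost are those that can be sampled, nonuniformly, in polynomial time with $O(d\log d)$ bits of memory. If latent coordinates are allowed, the restriction on memory disappears. None of this depends on the choice of features. Quadratic drifts form a fixed space of dimension $O(d^3)$, and they already reach every such target.

\paragraph{Transport without noise.}
For the metric (\ref{eq:D}) itself we compare learned features with frozen random ReLU features, whose RKHS we call $\Hrf$. Write $D^\delta_\X(\pi)$ for the distance from $\gamma_d$ to the total variation ball of radius $\delta$ around $\pi$. Let $M(\pi)$ be the sum of $\int(1+|x|)\,d\pi$ and the total mass of the gradient of the density of $\pi$.

\begin{theorem}[Noiseless distance is logarithmic, informal]\label{thm:inf2}
Let $d\ge3$.
\begin{itemize}
\item \textbf{\textup{(Theorem \ref{thm:ode}).}} For $\phi\in\{\mathrm{ReLU},\tanh\}$ and every $\pi$,
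\[
D^\delta_{\Hrf}(\pi)\le Cd^{5/2}\big(D_{\B_\phi}(\gamma_d,\pi)+\log(d/\delta)\big).
\]
Up to powers of $d$ and the error $\delta$, the Stein distance of $\Hrf$ and the ReLU Barron distance both equal $\log M(\pi)$.
\item \textbf{\textup{(Corollary \ref{cor:gap}).}} There is a family of measures within ReLU Barron distance $O(d\log d)$ of $\gamma_d$ for which the number of neurons, the noisy cost and the sample complexity are all $2^{\Omega(d)}$.
\end{itemize}
\end{theorem}

The interpretation of transport cost as model size therefore fails for the deterministic metric and holds, up to polynomials, for the stochastic one. This does not affect the lower bounds of \cite{DB} for denoising, whose targets come with explicit small generators.

\subsection{Related work}

\paragraph{Control of neural transport.}
Approximate controllability of the continuity equation by ReLU fields is proved in $L^1$ in \cite{RBZ} and in relative entropy in \cite{AGR}. The sparsification results of \cite{EMW,GRB} bound the number of neurons by an exponential of the path norm. Corollary \ref{cor:gap} shows that no polynomial bound in the Barron length and the dimension is possible. Minimal approximation time is studied as a sub-Finsler distance on diffeomorphisms in \cite{CLLS}, with a closed formula for ReLU in dimension one. Lie bracket arguments show that a few fixed vector fields suffice for interpolation and approximation \cite{CLT,AS}, but give no polynomial bound on the cost.

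\paragraph{Norms and computational complexity.}
Jacot \cite{Jacot} relates the circuit size of a function to a ResNet norm in which each layer is weighted by the Lipschitz constant of the later layers. Musat \cite{Musat} relates weight norm to Kolmogorov complexity for looped networks with weights of constant precision. Bournez, Gra\c{c}a and Pouly \cite{BGP} characterize polynomial time by polynomial differential equations of polynomial length. Theorem \ref{thm:inf1} is in the same spirit. It concerns distributions, its cost is additive in time, its state space is the data space, and it covers kernels as well as networks.

\paragraph{The effect of noise.}
It is well known that noise limits the memory of an analog system \cite{MO,BGR}. For recurrent networks it can lower the sample complexity exponentially \cite{FA}. Girsanov's theorem was used to study the expressivity of neural diffusions in \cite{TR}. Our passage from diffusions to programs combines that tool with Maurey's sampling lemma \cite{Barron}.

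\paragraph{Ideas used in the constructions.}
Our quadratic drifts compute in a register that they do not initialize, as in \cite{BC}. They build a function from its Fourier series by conjugating with controlled rotations, as in ensemble control \cite{PK}. The same bilinear rotation is the rotor gate of \cite{Tao}. In the noiseless setting we use the device of \cite{DB} that compresses a coordinate before shearing it; see \cite{BM} for related shortcuts in diffeomorphism groups. Storing a lattice point and a small remainder in one coordinate comes from the universality proof for coupling flows in \cite{KMR}.

\section{Preliminaries}

Throughout, $d\ge3$, $B_R$ is the closed Euclidean ball of radius $R$, $t_+=\max\{t,0\}$, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The constants $C,c>0$ may change from line to line. They may depend on the activation or on the profile of the kernel, but never on $d$, the target or the accuracy. Every space of drifts is a Banach space of continuous fields whose unit ball is uniformly bounded on compact sets.

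\subsection{Spaces of drifts}

Following \cite{DB}, the Barron norm of a field is
\[
\|v\|_{\B_\phi}:=\inf\Big\{\int\omega(a,b)\,d|\mu|(a,b):\ v(x)=\int\phi(\la a,x\ra+b)\,d\mu(a,b)\Big\},
\]
where $\mu$ is an $\R^d$-valued measure. The weight is $\omega=1+|a|+|b|$ for bounded $\phi$, and $\omega=(|a|+|b|)^s$ for $\phi$ positively homogeneous of degree $s>0$. We write $\B$ for the ReLU Barron space. Its elements satisfy
\begin{equation}\label{eq:basic}
|v(x)|\le\|v\|_\B\max\{1,|x|\},\qquad\Lip(v)\le\|v\|_\B,\qquad|\dv v|\le\|v\|_\B.
\end{equation}

We use three kinds of rotation-equivariant kernels.
\begin{itemize}
\item \textbf{(Quadratic).} $\Q$ is the space of polynomial fields of degree at most two, with the Euclidean norm of the coefficients. Up to a factor $\sqrt2$ in the norm, it is the RKHS of $(1+\la x,y\ra)^2I_d$.
\item \textbf{(Radial).} A \emph{radial kernel} is $k(x,y)=\int e^{-s|x-y|^2/(2d)}d\kappa(s)\,I_d$, where $\kappa$ is a fixed probability measure on $(0,\infty)$ with a finite moment of some positive order. Its RKHS is $\HH_k$. This covers the Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels of bandwidth $\sqrt d$.
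\item \textbf{(Random ReLU features).} Let $\theta$ and $b$ be independent and uniform on $\mathbb S^{d-1}$ and $[-1,1]$. The space $\Hrf$ consists of the fields $v(x)=\E[u(\theta,b)(\la\theta,x\ra+b)_+]$, normed by the least $\|u\|_{L^2}$. It is the RKHS of $k_{\mathrm{rf}}(x,y)=\E[(\la\theta,x\ra+b)_+(\la\theta,y\ra+b)_+]I_d$, and $\|v\|_\B\le2\|v\|_{\Hrf}$.
\end{itemize}

\subsection{Transport costs}

For the noiseless metric we put $D_\X^\eps(\pi):=\inf\{D_\X(\gamma_d,\nu):\TV(\nu,\pi)\le\eps\}$. Relaxing the endpoint in this way is suggested in \cite[Section 5.1]{DB}.

\begin{definition}[Noisy cost]\label{def:cost}
For $\eps\ge0$, let $\Cost_\X^\eps(\pi)$ be the infimum of all $E\ge2$ for which there is a Borel drift of \emph{energy} $\int_0^1\|v_t\|_\X^2dt\le E$ such that the solution of \textup{(\ref{eq:sde})} satisfies
\begin{equation}\label{eq:reach}
\PP\Big(X_1\in A,\ \sup_{t\le1}|X_t|\le E\Big)\ge\pi(A)-\eps\qquad\text{for all Borel }A.
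\end{equation}
\end{definition}

By Girsanov's theorem the solution exists and is unique in law until it leaves any given ball. Condition (\ref{eq:reach}) implies $\TV(\operatorname{Law}(X_1),\pi)\le\eps$. The bound on the path plays the role of the trace normalization in \cite{DB}. Without it, an unbounded drift could dilate the state until the noise is negligible.

\subsection{Samplers}

\begin{definition}[Sampling complexity]\label{def:size}
A \emph{sampler of size $S\ge2$} on $\R^d$ has a memory of $d$ words of $w$ bits, with $2\le2^w\le S$, all initially zero. It executes a fixed list of at most $S$ instructions. Each instruction overwrites one bit, either with a Boolean function of two memory bits or with a fresh fair coin. If the final words, read as integers, form the vector $z$, then the output is
\[
Y+\sigma Z,\qquad Y:=r(2^{1-w}z-\mathbf 1),
\]
where $r\in[1,S]$ and $\sigma\in[1/S,1/2]$ are constants and $Z\sim\gamma_d$ is independent. We call $Y$ the \emph{discrete part}. $\Size^\eps(\pi)$ is the infimum of the sizes of samplers whose output law is within $\eps$ of $\pi$ in total variation.
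\end{definition}

The final Gaussian gives the output a density. Apart from it, a sampler is a Boolean circuit of bounded width fed with random bits.

\section{Transport with Noise}

\subsection{Equivalence with sampling complexity}

The equivalence holds for every space that lies between $\Q$ and $\B$ in the following weak sense.

\begin{definition}
We write $\Y\preceq\X$, with exponent $a$, if for all $R\ge2$ and all $v$ with $\|v\|_\Y\le1$ there is $w$ with $\|w\|_\X\le(dR)^a$ and $|v-w|\le1/R$ on $B_R$.
\end{definition}

\begin{lemma}\label{lem:examples}
If $\phi$ is non-affine and is either bounded and Lipschitz or positively homogeneous, then $\Q\preceq\B_\phi\preceq\B$. If $k$ is radial, then $\HH_k\preceq\B$. The exponents do not depend on $d$.
\end{lemma}
\begin{proof}
See Section \ref{app:change}.
\end{proof}

\begin{theorem}[Noisy cost is sampling complexity]\label{thm:noise}
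Let $\pi$ be a probability measure on $\R^d$, let $\eps\ge0$, and let $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $\X\preceq\B$, then $\Size^{\eps+\delta}(\pi)\le\big(d\,\Cost_\X^\eps(\pi)/\delta\big)^C$.
\item[(ii)] If $\Q\preceq\X$, then $\Cost_\X^{\eps+\delta}(\pi)\le\big(d\,\Size^\eps(\pi)/\delta\big)^C$.
\item[(iii)] The conclusion of \textup{(ii)} also holds for $\X=\HH_k$ with $k$ radial, provided that $\delta\ge e^{-d}$ and $\pi(|x|>r_0\sqrt d)\le\delta/2$.
\end{enumerate}
The constant $C$ depends only on the exponent of $\preceq$ in \textup{(i)} and \textup{(ii)}, and only on $\kappa$ and $r_0$ in \textup{(iii)}.
\end{theorem}
\begin{proof}
See Sections \ref{app:toprogram}, \ref{app:todrift} and \ref{app:radial}. For (i), noise makes errors in the drift add up in relative entropy, so polynomial precision suffices. For (ii), the coordinates of the state serve as the words of the memory, and each instruction reduces to a few shears $x_i\leftarrow x_i+g(x_j)$. To obtain these from quadratic fields, pair $x_i$ with a third coordinate as $z=x_i+\ii x_l$. The bilinear equation $\dot z=\ii\omega x_jz$ rotates $z$ by the angle $\omega x_j$, and
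\begin{equation}\label{eq:twist}
e^{\ii\omega x_j}\big(e^{-\ii\omega x_j}z+c\big)=z+c\,e^{\ii\omega x_j}.
\end{equation}
Three quadratic flows therefore add one Fourier mode of $g$, at a cost polynomial in its frequency. Rotations do not amplify errors, so the construction tolerates noise. For (iii), the computation is carried out in a small ball, where the kernel space nearly contains $\Q$.
\end{proof}

\begin{remark}[Latent coordinates]
A Boolean circuit with $S$ gates uses at most $S$ bits of memory. If we may append latent coordinates and discard them at the end, the memory bound in Definition \ref{def:size} is therefore no restriction. The marginals of diffusions of polynomial dimension and cost are then the slightly smoothed outputs of polynomial-size circuits. These include all generative models of polynomial size and precision, whatever their architecture.
\end{remark}

\subsection{Feature learning and sample complexity}

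\begin{corollary}[No feature learning separation]\label{cor:nosep}
Let $\phi$ be as in Lemma \ref{lem:examples}. For every $\pi$, $\eps\ge0$ and $\delta\in(0,1/2]$,
\[
\Cost_\Q^{\eps+\delta}(\pi)\le\big(d\,\Cost_{\B_\phi}^\eps(\pi)/\delta\big)^C.
\]
The same holds with any radial $\HH_k$ in place of $\Q$ if $\delta\ge2e^{-d}$ and $\pi(|x|>r_0\sqrt d)\le\delta/4$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:noise}(i), then (ii) or (iii), each with $\delta/2$.
\end{proof}

Degree two is the least possible, since affine drifts keep the law Gaussian. For comparison, the infinitesimal Stein-to-Barron ratios computed in \cite{DB} are $+\infty$, $d^{(1+o(1))d/4}$ and $e^{(1+o(1))\sqrt d}$ for ReLU, $\tanh$ and $\sin$.

\begin{corollary}[Polynomial sample complexity]\label{cor:learn}
Let $\X\preceq\B$. The measures with $\Cost_\X^\eps(\pi)\le E$ can be learned to total variation error $3\eps+\delta$, with probability $2/3$, from $(dE/\delta)^C$ samples.
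\end{corollary}
\begin{proof}
The samplers constructed for Theorem \ref{thm:noise}(i) have integer $r$ and $\sigma^{-2}$. Used with $\delta/6$, that theorem therefore gives a list of $N\le\exp((dE/\delta)^C)$ laws, one of which is within $\eps+\delta/6$ of $\pi$. With $n$ samples, the minimum distance estimator \cite[Chapter 6]{DL} has error at most three times the best error in the list plus $O(\sqrt{\log N/n})$.
\end{proof}

\begin{remark}
One should not expect an efficient estimator. If $F$ is a pseudorandom function, then the law of $(x,F(x))$ for uniform $x$, padded with coordinates that supply memory and slightly smoothed, has polynomial cost. No efficient algorithm learns to generate it \cite{Kearns}.
\end{remark}

\section{Transport without Noise}

\subsection{Comparison of the Barron and Stein metrics}

For a probability measure $\nu$, let $\|\nabla\nu\|$ be the total mass of the distributional gradient of its density. It is $+\infty$ if $\nu$ has no density of bounded variation. Put
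\[
M(\nu):=\int(1+|x|)\,d\nu+\|\nabla\nu\|,\qquad\text{so that }M(\gamma_d)\le3\sqrt d.
\]

\begin{theorem}[Noiseless distance is logarithmic]\label{thm:ode}
Let $\phi$ be the ReLU, or a bounded activation such as $\tanh$ whose second derivative is a finite measure. For every $\nu$ and $\delta\in(0,1/2]$,
\begin{gather}
D_{\B_\phi}(\gamma_d,\nu)\ge c\log\frac{M(\nu)}{3\sqrt d},\label{eq:lower}\\
D_{\Hrf}^\delta(\nu)\le Cd^{5/2}\log\frac{dM(\nu)}\delta,\qquad D_\B^\delta(\nu)\le Cd\log\frac{dM(\nu)}\delta.\label{eq:upper}
\end{gather}
Consequently, for every $\pi$ and $\eps\ge0$,
\begin{equation}\label{eq:compare}
D_{\Hrf}^{\eps+\delta}(\pi)\le Cd^{5/2}\big(D_{\B_\phi}^\eps(\pi)+\log(d/\delta)\big),\qquad\text{while}\qquad D_\B^\eps(\pi)\le2D_{\Hrf}^\eps(\pi).
\end{equation}
\end{theorem}
\begin{proof}
The bounds (\ref{eq:lower}) and (\ref{eq:upper}) are proved in Sections \ref{app:growth} and \ref{app:hist}. For the upper bound we replace $\nu$ by a histogram with exponentially many cells. One shear writes the address of a random cell into the digits of a single coordinate, and $O(d)$ simpler shears distribute those digits. The first shear is exponentially large, but after compression it costs only the logarithm of its norm. To get (\ref{eq:compare}), apply (\ref{eq:upper}) and (\ref{eq:lower}) to each $\nu$ within $\eps$ of $\pi$.
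\end{proof}

\begin{remark}
The error $\delta$ cannot be dropped from (\ref{eq:compare}). Fields in $\Hrf$ are $C^1$, so their flows keep the density continuous, whereas the flow of the single neuron $(x_1)_+e_1$ creates a jump. The comparison also holds for a kernel of polynomially bounded trace, as in the normalization of \cite{DB} (Remark \ref{rem:trace}), and for $\sin$ with bounded inner weights (Remark \ref{rem:sin}).
\end{remark}

\subsection{Length does not control size}

If $\int|x|^2d\pi\le d$ and $\sigma\le1$, then $M(\pi*\mathcal N(0,\sigma^2I_d))\le4\sqrt d/\sigma$. By (\ref{eq:upper}), \emph{every} such smoothed distribution is reached to accuracy $\delta$ with Barron length $O(d\log(d/\sigma\delta))$. Counting then gives an exponential gap between length and size.

\begin{corollary}\label{cor:gap}
For large $d$ there is a finite family of measures $\nu_f$ with $D_\B(\gamma_d,\nu_f)\le Cd\log d$ such that the following hold.
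\begin{enumerate}
\item[(i)] At least half of them have $\Cost_\B^{1/40}(\nu_f)\ge2^{cd}$.
\item[(ii)] For at least half of them, every feedforward ReLU network that maps a standard Gaussian to within $1/20$ of $\nu_f$ in total variation has at least $2^{cd}$ nodes, whatever its depth and real weights.
\item[(iii)] Learning the family to total variation error $1/20$ with probability $2/3$ requires $2^{cd}$ samples.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section \ref{app:gap}.
\end{proof}

Dogariu and Bruna ask whether the $D_\B$ problem can be solved efficiently from samples. By (iii), no algorithm does so with a number of samples polynomial in $d$ and the distance, even with unlimited computation.

\section{Outlook}

Our results concern representation. They support the suggestion in \cite{DB} that any superpolynomial advantage of neural over kernel drifts would come from training.

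\begin{question}
Is there a natural class of targets that gradient descent learns efficiently with Barron drifts, but not with quadratic or Gaussian-kernel drifts?
\end{question}

We have not optimized the exponents in Theorem \ref{thm:noise} or the factor $d^{5/2}$, and a polynomial advantage can matter in practice. We also do not know whether the error $\delta$ is needed for smooth targets.

\begin{question}
What is the best exponent in Corollary \ref{cor:nosep}? For smooth targets, does a polynomial comparison like \textup{(\ref{eq:compare})} hold for the exact distances?
\end{question}

\appendix
\section{Proofs}

It is enough to prove each bound with an additional error $C\delta$ in place of $\delta$, and we do so except in Section \ref{app:radial}.

\subsection{Changing the space of drifts}\label{app:change}

We use the following standard consequence of Girsanov's theorem and Pinsker's inequality. Consider two diffusions on $[0,T]$ with unit noise, the same initial law, and nonanticipating drifts $b,b'$. Let $\tau$ be the first time that $|X_t|\ge R$. Suppose that before $\tau$ both drifts are bounded by a deterministic function in $L^2(dt)$. Then the laws of the two stopped paths satisfy
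\begin{equation}\label{eq:girsanov}
\TV^2\le\frac14\,\E\int_0^{T\wedge\tau}|b_t(X)-b'_t(X)|^2dt,
\end{equation}
where $X$ is the first diffusion.

\begin{lemma}\label{lem:compare}
If $\Y\preceq\X$, then $\Cost_\X^{\eps+\delta}(\pi)\le(d\,\Cost_\Y^\eps(\pi)/\delta)^C$.
\end{lemma}
\begin{proof}
Let $(v_t)$ and $E$ be as in Definition \ref{def:cost} for $\Y$, and put $R=E/\delta$. Fix a countable subset of the ball of radius $(dR)^a$ in $\X$ that is dense in this ball for the uniform norm on $B_R$. For each $t$ with $v_t\ne0$, take its first element within $2/R$ of $v_t/\|v_t\|_\Y$ and multiply it by $\|v_t\|_\Y$. This defines a Borel drift with $\X$-energy at most $(dR)^{2a}E$. By (\ref{eq:girsanov}), the stopped laws differ by at most $\sqrt E/R\le\delta$. The event in (\ref{eq:reach}) is determined by the stopped path because $R>E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
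Let $g$ be H\"older on $[-R,R]$ with a fixed exponent, and let $L\ge1$ bound $|g|$ and its H\"older constant. Piecewise linear interpolation on $(LR)^C$ equally spaced nodes has error at most $1/(4R)$. For unit vectors $u,\theta$, it gives an approximation of $u\,g(\la\theta,x\ra)$ on $B_R$ with $\B$-norm at most $(LR)^C$. The interpolation is linear in $g$, so it can be integrated over mixtures of such ridge fields.

Each normalized neuron of $\B_\phi$ is such a ridge field with $L\le R^C$. Hence $\B_\phi\preceq\B$.

For a radial kernel, $k(x,y)=\E\cos\la\xi,x-y\ra I_d$ with $\xi=\sqrt{s/d}\,Z$, where $s\sim\kappa$ and $Z\sim\gamma_d$ are independent. A field of norm at most one equals $\E[u(\xi)\cos\la\xi,x\ra+u'(\xi)\sin\la\xi,x\ra]$ with $\E(|u|^2+|u'|^2)\le1$. Discarding the frequencies $|\xi|>L$ changes it by at most $\PP(|\xi|>L)^{1/2}\le CL^{-c}$. Taking $L=R^C$ gives $\HH_k\preceq\B$.

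Finally, let $\tilde\phi$ be a non-affine mollification of $\phi$ by a compactly supported mollifier. Choose $b$ at which $\tilde\phi,\tilde\phi',\tilde\phi''$ are all nonzero. For $|\eta|\le1$, the field $u\tilde\phi(\eta\la\theta,x\ra+b)$ has $\B_\phi$-norm at most $C$. Finite differences of order $n\in\{0,1,2\}$ with step $\eta\le1/R$ approximate $u\la\theta,x\ra^n$ within $C\eta R^3$ on $B_R$, with norm at most $C\eta^{-2}$. Polarization gives each of the $O(d^3)$ monomial fields of degree at most two. Taking $\eta=(dR)^{-C}$ proves $\Q\preceq\B_\phi$.
\end{proof}

\subsection{From diffusions to samplers}\label{app:toprogram}

\begin{proof}[Proof of Theorem \ref{thm:noise}(i)]
By Lemma \ref{lem:compare} we may take $\X=\B$. Let $(v_t)$ and $E$ be as in Definition \ref{def:cost}, and put $P=dE/\delta$. A quantity is \emph{polynomial} if it is at most $P^C$.

\textbf{(Step 1: discrete time).} Let $h=1/K$ and $t_k=kh$. On $[t_k,t_{k+1})$, replace the drift $v_t(X_t)$ by $v_t(X_{t_k})$. Only the spatial argument is frozen, so no regularity in time is needed. Put $R=2E$. For $t<\tau$, (\ref{eq:basic}) and Cauchy--Schwarz give $|X_t-X_{t_k}|^2\le2R^2Eh+2|W_t-W_{t_k}|^2$. Therefore
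\[
\sum_k\E\int_{t_k}^{t_{k+1}}\mathbf 1_{t<\tau}\,|v_t(X_t)-v_t(X_{t_k})|^2dt\le2Eh(R^2E+d).
\]
Choose a polynomial integer $K\ge4$ for which this is at most $\delta^2$. At the times $t_k$, the modified process is the chain
\[
Y_{k+1}=Y_k+F_k(Y_k)+\sqrt h\,\xi_k,\qquad F_k:=\int_{t_k}^{t_{k+1}}v_t\,dt,
\]
with $Y_0$ and the $\xi_k$ independent standard Gaussians. By (\ref{eq:girsanov}),
\begin{equation}\label{eq:chain}
\PP\big(Y_K\in A,\ \max_k|Y_k|\le E\big)\ge\pi(A)-\eps-\delta\qquad\text{for all }A.
\end{equation}

\textbf{(Step 2: finite width).} Put $\beta_k=\int_{t_k}^{t_{k+1}}\|v_t\|_\B dt$, so that $\sum_k\beta_k^2\le hE$. Work in $L^2$ of the law of $Y_k$ restricted to $B_E$. There $F_k$ lies in $\beta_k$ times the closed convex hull of the neurons $u(\la a,x\ra+b)_+$ with $|u|\le1$ and $|a|+|b|\le1$. These neurons have norm at most $E$. By Maurey's lemma \cite[Lemma 1]{Barron}, some $G_k$, equal to $\beta_k$ times an average of $m$ of them, satisfies
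\[
\E\big[\mathbf 1_{|Y_k|\le E}\,|F_k(Y_k)-G_k(Y_k)|^2\big]\le2\beta_k^2E^2/m.
\]

\textbf{(Step 3: finite precision).} Let $\rho\le1$ be a power of two, and let $[y]$ denote rounding to $\rho\mathbb Z^d$. Fix a power of two $r\in[4E^2,8E^2]$. For a grid point $z$, define $H_k(z)$ by evaluating $z+G_k(z)$ one neuron at a time, rounding each scalar operation to $\rho\mathbb Z$, and finally clipping each coordinate to $[-r/2,r/2]$. If $|y|\le E$, then $|y+G_k(y)|\le2E^2\le r/2$, so clipping cannot increase the error. Thus
\[
|H_k([y])-y-G_k(y)|\le(mdE)^C\rho\qquad(|y|\le E).
\]
Consider the chain $Y'_{k+1}=H_k([Y'_k])+\sqrt h\,\xi_k$ with $Y'_0\sim\gamma_d$. Stop both chains when they leave $B_E$. By the chain rule, the relative entropy of the first stopped chain with respect to the second is at most
\[
\frac1{2h}\sum_k\E\big[\mathbf 1_{|Y_k|\le E}\,|Y_k+F_k(Y_k)-H_k([Y_k])|^2\big]\le\frac{2E^3}m+K^2(mdE)^C\rho^2.
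\]
Choose $m$ and then $1/\rho$ polynomial so that this is at most $\delta^2$. Together with (\ref{eq:chain}), this gives $\TV(\operatorname{Law}(Y'_K),\pi)\le\eps+2\delta$.

\textbf{(Step 4: the program).} The rounded states $Z_k=[Y'_k]$ satisfy
\[
Z_{k+1}=H_k(Z_k)+[\sqrt h\,\xi_k],\qquad Y'_K=H_{K-1}(Z_{K-1})+\sqrt h\,\xi_{K-1}.
\]
We take $\sigma=\sqrt h$ and compute the discrete part $H_{K-1}(Z_{K-1})$. This uses $dK$ rounded Gaussian scalars. Outside an event of probability $\delta/(2dK)$, each lies in a polynomially bounded interval and so takes polynomially many values. Each can therefore be replaced, with total variation error $\delta/(dK)$, by a polynomially bounded function of $O(\log P)$ fair coins.

All scalars in the computation now have $O(\log P)$ bits. Any function of $O(\log P)$ bits can be computed with polynomially many instructions and $O(1)$ extra bits, by writing each output bit in disjunctive normal form. Evaluating $H_k$ requires storing two vectors and $O(1)$ scalars. The program thus has polynomial length and uses $O(d\log P)$ bits. Take words of $w=O(\log P)$ bits. Reserve the top $\log_2(2r/\rho)$ bits of each word for the output, use the others as workspace, and clear the workspace at the end. This is a sampler of polynomial size with error at most $\eps+3\delta$.
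\end{proof}

\subsection{From samplers to quadratic drifts}\label{app:todrift}

We suppress noise by running controls quickly. Given fields $(w_s)_{s\in[0,n]}$ and $t_0>0$, the \emph{accelerated} drift $v_t=t_0^{-1}w_{t/t_0}$ has duration $nt_0$ and energy $t_0^{-1}\int\|w_s\|^2ds$. The path $x(s)=X_{t_0s}$ solves
\begin{equation}\label{eq:accel}
x(s)=x(0)+\int_0^sw_{s'}(x(s'))\,ds'+N_s,\qquad\PP\Big(\sup_{s\le n}|N_s|>\alpha\Big)\le\frac{dnt_0}{\alpha^2},
\end{equation}
where $N_s=W_{t_0s}$ and the bound is Doob's inequality.

\begin{lemma}[Noisy gates]\label{lem:noisygate}
Let $\Lambda\ge d$. Let $\Gamma$ be a dilation $x_i\leftarrow\lambda x_i$ with $0\le\lambda\le\Lambda$, or a shear $x_i\leftarrow x_i+g(x_j)$ with $j\ne i$ and $\|g\|_\infty,\Lip(g)\le\Lambda$. There is a drift in $\Q$, of duration at most $1/\Lambda$ and energy at most $\Lambda^C$, with the following property. Outside an event of probability $1/\Lambda$ for the Brownian motion, every solution started at $x\in B_\Lambda$ stays in $B_{\Lambda^C}$ and ends within $1/\Lambda$ of $\Gamma(x)$.
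\end{lemma}
\begin{proof}
We construct a control with $n\le\Lambda^C$ and $\|w_s\|_\Q\le\Lambda^C$ that has two properties. First, its noiseless trajectories from $B_\Lambda$ stay in $B_{\Lambda^C}$ and end within $1/(2\Lambda)$ of $\Gamma(x)$. Second, a perturbation with $\sup|N_s|\le\alpha\le1$ moves them by at most $\Lambda^C\alpha$. The lemma then follows from (\ref{eq:accel}), on taking $\alpha$ and then $t_0$ to be suitable negative powers of $\Lambda$.

For a dilation, replace $\lambda$ by $\max\{\lambda,\Lambda^{-3}\}$, which moves the endpoint by at most $\Lambda^{-2}$. Run the field $(\log\lambda)x_ie_i$ for unit time. It is $3\log\Lambda$-Lipschitz, so Gr\"onwall's inequality bounds the effect of the perturbation by $\Lambda^3\alpha$.

For a shear, extend $g|_{[-\Lambda,\Lambda]}$ by reflection to a function of period $4\Lambda$, and put $\omega_0=\pi/(2\Lambda)$. Jackson's theorem gives a real trigonometric polynomial
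\[
g_J(t)=\sum_{|k|\le J}c_ke^{\ii k\omega_0t},\qquad|g-g_J|\le C\Lambda^2/J\ \text{ on }[-\Lambda,\Lambda].
\]
Take $J=\lceil C\Lambda^3\rceil$ so that the error is at most $1/(2\Lambda)$. Then $|c_k|\le2\Lambda$. Choose $l\notin\{i,j\}$ and write $z=x_i+\ii x_l$. For each $k$ in turn, run the three fields
\[
\dot z=-\ii k\omega_0x_jz,\qquad\dot z=c_k,\qquad\dot z=\ii k\omega_0x_jz,
\]
each for unit time, with no drift on the other coordinates. They belong to $\Q$ and have norm at most $\Lambda^C$. By (\ref{eq:twist}), the total effect is $z\leftarrow z+g_J(x_j)$. Since $g_J$ is real, $x_l$ returns to its initial value. The noiseless trajectory $\bar z$ satisfies $|\bar z|\le\Lambda+\sum_k|c_k|\le\Lambda^C$.

Write this control as $\dot z=\ii\omega(s)x_jz+c(s)$, with $\omega(s)$ real. Under the perturbation, the coordinates other than $x_i,x_l$ move only by the corresponding components of $N_s$. In particular $x_j(s)=x_j(0)+N^j_s$. With $N^z=N^i+\ii N^l$, the difference $e=z-\bar z-N^z$ satisfies $e(0)=0$ and
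\[
\dot e=\ii\omega(s)x_j(s)\,e+\ii\omega(s)\big(x_j(s)N^z_s+N^j_s\bar z\big).
\]
The first term does not change $|e|$. Hence $|e|\le\alpha\int|\omega|(\Lambda+1+|\bar z|)\,ds\le\Lambda^C\alpha$.
\end{proof}

\begin{proposition}\label{prop:simulate}
Let $Y$ be the discrete part of a sampler of size $S$, and let $P\ge\max\{d,S\}$. There is a drift in $\Q$ of duration at most $1/4$ and energy at most $P^C$, and a realization of the sampler's coins as functions of the Brownian motion, with the following property. Outside an event of probability $1/P$, every solution started in $B_P$ stays in $B_{P^C}$ and ends within $1/P$ of $Y$.
\end{proposition}
\begin{proof}
Fix a power of two $L\in[P^6,2P^6]$. We represent the memory $(z_1,\dots,z_d)$ by
\[
x_i\approx z_i\quad(i\le d-2),\qquad x_{d-1}\approx Lz_{d-1}+z_d,
\]
and keep $x_d$ as an accumulator. Any bounded function on the integers extends to a piecewise linear function that is constant on each interval $[n-\frac14,n+\frac14]$, with Lipschitz constant at most four times its supremum. A shear can therefore read an integer exactly from a coordinate that is within $1/4$ of it.

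We list the gates, each implemented by Lemma \ref{lem:noisygate} with a parameter $\Lambda$ fixed below. To \emph{reset} a coordinate means to dilate it by $0$.
\begin{itemize}
\item \textbf{(Start).} Reset every coordinate.
\item \textbf{(Boolean instruction).} Let $b,b'$ be the arguments and $b''$ the old value of the target bit. Reset $x_d$, and add $b+2b'+4b''$ to it by three shears. A fourth shear reads $x_d$ and adds $0$ or $\pm2^p$ to the coordinate that holds the target bit, where $p$ is the position of that bit.
\item \textbf{(Coin).} Clear the target bit by a Boolean instruction and reset $x_d$. Wait for time $s^2$ with zero drift, and let $s\xi$ be the increment of the last component of $W$. The coin is $\mathbf 1_{\xi>0}$. Apply the shear that adds $2^p\min\{1,(P^4x_d/s)_+\}$ to the target coordinate. If $|\xi|\ge2P^{-4}$ and $1/\Lambda\le sP^{-4}$, it adds exactly $2^p\mathbf 1_{\xi>0}$.
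\item \textbf{(Output).} Reset $x_d$ and add $z_d$ to it, reading $x_{d-1}$. Dilate $x_{d-1}$ by $1/L$. Then dilate each coordinate by $r2^{1-w}\le P$, and subtract $r$ from it by a constant shear.
\end{itemize}

The variables $\xi$ are independent standard Gaussians, so the coins are independent and fair. The probability that one of them has $|\xi|<2P^{-4}$ is at most $2P^{-3}\le1/(3P)$. Put $\eta=P^{-5}$. The sum, over all waiting periods, of the largest Brownian displacement has mean at most $2Ps\sqrt d$. Choose $s=P^{-C}$ so that this sum exceeds $\eta/2$ with probability at most $1/(3P)$, and so that $Ps^2\le1/8$.

There are $n\le CP$ gates. Their parameters, and the states between them, are bounded by a power of $P$ that does not depend on $\Lambda$. Take $\Lambda$ to be a larger power of $P$, with $n/\Lambda\le\eta/2$ and $1/\Lambda\le sP^{-4}$. The total duration is then at most $1/4$, and all the exceptional events together have probability at most $1/P$.

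Outside these events, induction over the gates shows that every integer is read exactly. Indeed, as long as this holds the errors only add, and their sum is at most $\eta<1/4$. Before the last affine step, each $x_i$ is within $\eta+S/L\le2P^{-5}$ of $z_i$. The final error is therefore at most $3\sqrt d\,P^{-4}\le1/P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}(ii)]
By Lemma \ref{lem:compare} we may take $\X=\Q$. Take a sampler of size $S$ with error at most $\eps$, and put $P=dS/\delta$. Use zero drift, then the drift of Proposition \ref{prop:simulate}, then zero drift for time $\sigma^2\le1/4$. The first phase fills what remains of $[0,1]$. Outside an event of probability $Cd/P^2$, the first phase stays in $B_P$, and so does the Brownian increment of the last phase. The last phase adds an independent $\sigma Z$. Finally,
\[
\TV\big(\mathcal N(x,\sigma^2I_d),\mathcal N(y,\sigma^2I_d)\big)\le|x-y|/\sigma\le S/P\qquad\text{if }|x-y|\le1/P.
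\]
Hence (\ref{eq:reach}) holds with $E=P^C$ and error $\eps+C\delta$.
\end{proof}

\subsection{Radial kernels}\label{app:radial}

\begin{proof}[Proof of Theorem \ref{thm:noise}(iii)]
\textbf{(Step 1: fields in the RKHS).} Choose a compact interval $I\subset(0,\infty)$ with $\kappa(I)>0$, and put
\[
\zeta(x)=\psi(|x|^2/d),\qquad\psi(t)=\kappa(I)^{-1}\int_Ie^{-st/2}d\kappa(s).
\]
Expanding $e^{s\la x,y\ra/d}$ shows that the functions $e^{-s|x|^2/(2d)}(s/d)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$, indexed by $s\sim\kappa$ and the multi-indices $\alpha$, form a feature map for $k$. Hence
\begin{equation}\label{eq:zetaq}
\|\zeta q\|_{\HH_k}\le Cd\,\|q\|_\Q\qquad(q\in\Q).
\end{equation}
Also $0\le1-\zeta(x)\le C|x|^2/d$. Let $\Phi_s$ be the flow of $V(x)=\zeta(x)x$. The matrix $DV=\psi I_d+2\psi'xx^\top/d$ is symmetric, has norm at most $C$, and has eigenvalues at most $1$. Thus $\Phi_s$ is $e^s$-Lipschitz for $s\ge0$.

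Choose a constant $r_1>r_0$ so that both $\PP(\sup_{t\le1}|X_0+W_t|>r_1\sqrt d)$ and $\PP(|Z|>(r_1-r_0)\sqrt d)$ are at most $e^{-d}/20$. Put $\Omega=B_{r_1\sqrt d}$. On $\Omega$ we have $\zeta\ge c$, so $|\Phi_{-s}(y)|\le e^{-cs}|y|$. For $\lambda\ge1$ and $y\in\Omega$ it follows that
\begin{equation}\label{eq:precomp}
\lambda\Phi_{-\log\lambda}(y)=m_\lambda(|y|^2)\,y,\qquad m_\lambda(|y|^2):=\exp\int_0^{\log\lambda}\big(1-\zeta(\Phi_{-s}(y))\big)ds\in[1,C].
\end{equation}

\textbf{(Step 2: computing in a small ball).} Take a sampler of size $S$ with error at most $\eps$ and discrete part $Y$. Put $P=C_1dS/\delta$ with $C_1$ large. The number $|Y|^2$ is determined by the integer $\sum_i(z_i-2^{w-1})^2$, which has $O(\log P)$ bits. As in Step 4 of Section \ref{app:toprogram}, the program can go on to look up $m_\lambda(|Y|^2)$ and multiply by it. This gives a sampler of size $P^C$ whose discrete part $Y^*$ satisfies $|Y^*-m_\lambda(|Y|^2)Y|\le1/P$ whenever $Y\in\Omega$.

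Proposition \ref{prop:simulate} provides a drift $q_t\in\Q$ that, outside an event of probability $1/P$, moves $B_1$ to within $1/P$ of $Y^*$. Its energy and the radius of its trajectories are at most $E=P^C$. By (\ref{eq:precomp}), these bounds do not depend on $\lambda$.

The process $\lambda^{-1}X_{\lambda^2t}$ has unit noise and drift $\tilde q_t(x)=\lambda q_{\lambda^2t}(\lambda x)\in\Q$. Since $|q(x)|\le\|q\|_\Q(1+|x|^2)$,
\[
\int\sup_{B_{2E/\lambda}}|\tilde q_t-\zeta\tilde q_t|^2dt\le C(E/\lambda)^4\int\sup_{B_{2E}}|q_t|^2dt\le CE^9/\lambda^4.
\]
Fix $\lambda=P^C\ge P$ so that this is at most $P^{-2}$. By (\ref{eq:girsanov}), the processes with drifts $\tilde q_t$ and $\zeta\tilde q_t$ can be coupled so that, outside an event of probability $1/P$, they agree until they reach radius $2E/\lambda$.

\textbf{(Step 3: the transport).} We concatenate five phases.
\begin{enumerate}
\item Zero drift, for the time left over by the other phases. This stays in $\Omega$ with probability at least $1-\delta/20$.
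\item The accelerated flow of $-V$ for time $c^{-1}\log(2\lambda r_1\sqrt d)$. Without noise, it maps $\Omega$ into $B_{1/(2\lambda)}$.
\item The drift $\zeta\tilde q_t$.
\item The accelerated flow of $V$ for time $\log\lambda$.
\item Zero drift for time $\sigma^2$.
\end{enumerate}
Before acceleration, phases 2 and 4 last $O(\log P)$, and $V$ is $C$-Lipschitz. By (\ref{eq:accel}) and Gr\"onwall's inequality, we can take $t_0=P^{-C}$ so that each lasts at most $1/8$ and, outside an event of probability $1/P$, is perturbed by at most $1/(2\lambda)$. By (\ref{eq:zetaq}), the total energy in $\HH_k$ is at most $P^C$.

Suppose that $Y\in\Omega$ and that no exceptional event occurs. Phase 3 starts in $B_{1/\lambda}$, and by (\ref{eq:precomp}) it ends within $2/(\lambda P)$ of $\Phi_{-\log\lambda}(Y)$. Since $\Phi_{\log\lambda}$ is $\lambda$-Lipschitz, phase 4 ends within $3/P$ of $Y$. As in the proof of (ii), for every $A$,
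\[
\PP\Big(X_1\in A,\ \sup_t|X_t|\le P^C\Big)\ge\PP(Y+\sigma Z\in A,\ Y\in\Omega)-\delta/20-CS/P.
\]
By the choice of $r_1$, the probability on the right is at least
\[
\PP\big(Y+\sigma Z\in A\cap B_{r_0\sqrt d}\big)-\delta/20\ge\pi(A)-\eps-\delta/2-\delta/20.
\]
For $C_1$ large, the total error is at most $\eps+\delta$.
\end{proof}

\subsection{Growth of $M$ along Barron flows}\label{app:growth}

\begin{proof}[Proof of (\ref{eq:lower})]
Let $(v_t)$ transport $\gamma_d$ to $\nu$ with length $\ell=\int_0^1\|v_t\|_{\B_\phi}dt<\infty$. We have $\Lip(v_t)\le C\|v_t\|_{\B_\phi}$ and $|v_t(x)|\le C\|v_t\|_{\B_\phi}(1+|x|)$. Hence $\nu$ is the image of $\gamma_d$ under the flow of $(v_t)$ \cite[Section 8.1]{AGS}, and $1+|X_t|$ grows by a factor at most $e^{C\ell}$.

Let $v^\eta_t$ be the convolution of $v_t$ with $\mathcal N(0,\eta^2I_d)$. Let $X_t$ follow $v_t^\eta$ from $\gamma_d$, and let $\rho_t$ be its smooth positive density. Differentiating the continuity equation shows that the score $\mathsf s_t=\nabla\log\rho_t$ obeys
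\[
\frac d{dt}\mathsf s_t(X_t)=-Dv_t^\eta(X_t)^\top\mathsf s_t(X_t)-\nabla\dv v_t^\eta(X_t).
\]
Put $J(t)=\E|\mathsf s_t(X_t)|=\|\nabla\rho_t\|$. For fixed $\eta$ it is bounded on $[0,1]$, since the first two derivatives of $v^\eta_t$ are bounded by a multiple of $\Lip(v_t)$.

Every one-dimensional marginal of $\rho_t$ has variation at most $J(t)$, and so has density at most $J(t)$. For $a\neq0$, the variable $\la a,X_t\ra$ thus has density at most $J(t)/|a|$. If $\mu$ represents $v_t$, then
\[
|\nabla\dv v_t^\eta(x)|\le\int|a|^2\,\big|\phi''_{\eta|a|}(\la a,x\ra+b)\big|\,d|\mu|(a,b),
\]
where $\phi_s=\phi*\mathcal N(0,s^2)$ satisfies $\|\phi_s''\|_{L^1}\le C$. Therefore
\[
\E|\nabla\dv v_t^\eta(X_t)|\le CJ(t)\int|a|\,d|\mu|.
\]
It follows that $J(t)\le J(0)+C\int_0^t\|v_s\|_{\B_\phi}J(s)\,ds$, so $J(1)\le e^{C\ell}\|\nabla\gamma_d\|$.

As $\eta\to0$, the flows converge pointwise and $\rho_1\to\nu$ weakly. The variation is lower semicontinuous under weak convergence. Hence $M(\nu)\le e^{C\ell}M(\gamma_d)$.
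\end{proof}

\begin{remark}\label{rem:sin}
Suppose that $\phi,\phi',\phi''$ are bounded and the inner weights satisfy $|a|\le R$. Then $|\nabla\dv v_t^\eta|\le CR\|v_t\|$, and the same proof gives $M(\nu)\le(3\sqrt d+R)e^{C\ell}$. So the first inequality of (\ref{eq:compare}) holds for these spaces with $\log((d+R)/\delta)$ in place of $\log(d/\delta)$.
\end{remark}

\subsection{Noiseless gates}\label{app:gates}

Call $g\in C^{d+3}(\R)$ \emph{$\Lambda$-regular} if $\|g^{(n)}\|_\infty\le\Lambda^{n+1}$ for $0\le n\le d+3$.

Suppose we are given finitely many intervals at mutual distance at least $\Delta\in(0,1]$, and a value in $[-H,H]$ for each. Take the step function that has these values on the $\Delta/2$-neighborhoods of the intervals and vanishes elsewhere. Convolve it with $d+4$ centered uniform densities of width $\Delta/(d+4)$. The result $g$ takes the given values on the intervals, and $\|g^{(n)}\|_\infty\le H(Cd/\Delta)^n$ for $n\le d+3$. We call $g$ a \emph{table}. It is $\max\{H,Cd/\Delta\}$-regular.

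We will also use Taylor's formula in the form
\begin{equation}\label{eq:taylor}
g(t)=g(-R)+g'(-R)(t+R)+\int_{-R}^Rg''(s)(t-s)_+ds\qquad(|t|\le R).
\end{equation}

\begin{lemma}\label{lem:rf}
The following hold in $\Hrf$.
\begin{enumerate}
\item[(i)] The fields $e_i$, $x_je_i$ and $x$ have norms at most $4$, $2\sqrt d$ and $2d$.
\item[(ii)] For $l\ne i$, a field of norm at most $3d$ agrees with $x_lx_ie_i$ on $B_1$.
\item[(iii)] If $g$ is $\Lambda$-regular and $\Lambda\ge d$, a field of norm at most $\Lambda^{Cd}$ agrees with $g(x_j)e_i$ on $B_1$.
\end{enumerate}
\end{lemma}
Part (iii) is the standard embedding of smooth functions \cite{Bach}, with the dependence on $d$ made explicit.
\begin{proof}
Write $\varphi=(\la\theta,x\ra+b)_+$. Use $t_+=(t+|t|)/2$ and the symmetry $(\theta,b)\mapsto-(\theta,b)$. This gives $\E[b\varphi]=1/6$ and $\E[\theta\varphi]=x/(2d)$ for all $x$, which proves (i).

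On $B_1$ we have $\E_b\varphi=(1+\la\theta,x\ra)^2/4$. Since $\E[\theta_i^2\theta_l^2]=1/(d(d+2))$, it follows that $x_ix_l=2d(d+2)\E[\theta_i\theta_l\varphi]$. This representation has norm $2\sqrt{d(d+2)}\le3d$, which proves (ii).

For (iii), let $\chi$ be the table equal to $1$ on $[-1,1]$, with $\Delta=1$. Put $f(x)=g(x_j)\prod_l\chi(x_l)$. It is supported in $[-2,2]^d$, and its directional derivatives of order at most $d+3$ are bounded by $\Lambda^{Cd}$. Hence $|\hat f(r\theta)|\le\Lambda^{Cd}\min\{1,r^{-d-3}\}$. Fourier inversion in polar coordinates gives
\[
f(x)=\E_\theta F_\theta(\la\theta,x\ra),\qquad F_\theta(t)=\frac{|\mathbb S^{d-1}|}{(2\pi)^d}\operatorname{Re}\int_0^\infty\hat f(r\theta)e^{\ii rt}r^{d-1}dr,
\]
with $\|F_\theta\|_{C^2}\le\Lambda^{Cd}$. Apply (\ref{eq:taylor}) to $F_\theta$ with $R=1$. On $B_1$, the function $f$ is then the sum of $2\E[F_\theta''(-b)\varphi]$ and an affine function with coefficients at most $\Lambda^{Cd}$. The affine part is covered by (i).
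\end{proof}

A \emph{$\Lambda$-gate} is one of the following maps, where $j\ne i$ and $g$ is $\Lambda$-regular:
\begin{itemize}
\item a dilation $x_i\leftarrow\lambda x_i$ with $1/\Lambda\le\lambda\le\Lambda$;
\item a shear $x_i\leftarrow x_i+g(x_j)$;
\item a controlled dilation $x_i\leftarrow e^{g(x_j)}x_i$ with $|g|\le\log\Lambda$.
\end{itemize}

\begin{lemma}[Noiseless gates]\label{lem:gate}
For $\Lambda\ge d$, every $\Lambda$-gate agrees on $[-\Lambda,\Lambda]^d$ with the endpoint map of a flow of $\Hrf$-length at most $Cd^{3/2}\log\Lambda$. It also agrees there with the endpoint map of a flow of $\B$-length at most $C\log\Lambda$.
\end{lemma}
\begin{proof}
\textbf{(Dilations).} A dilation by $\lambda$ is a flow of $\pm x_ie_i$. It costs at most $2\sqrt d\,|\log\lambda|$ in $\Hrf$ and $2|\log\lambda|$ in $\B$.

\textbf{(Shears).} Dilate $x_i$ by $1/N$, follow $N^{-1}g(x_j)e_i$ for unit time, and dilate $x_i$ by $N$. The composition is the shear. By (\ref{eq:taylor}), a field of $\B$-norm at most $\Lambda^C$ agrees with $g(x_j)e_i$ for $|x_j|\le\Lambda$. Taking $N=\Lambda^C$ gives $\B$-length at most $4\log N+1$.

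For $\Hrf$, first conjugate by the homothety of ratio $1/\lambda$, where $\lambda=2\sqrt d\,\Lambda$. This costs $4d\log\lambda$ and maps the cube into $B_{1/2}$. The function $g$ becomes $g(\lambda t)/\lambda$, which is $\lambda\Lambda$-regular and bounded by $1/2$. The trajectories therefore stay in $B_1$. By Lemma \ref{lem:rf}(iii) we may take $N=\Lambda^{Cd}$, and the length is at most $4d\log\lambda+4\sqrt d\log N+1$.

\textbf{(Controlled dilations).} Choose $l\notin\{i,j\}$ and put $T=4\log\Lambda$. The gate commutes with dilations of $x_i$ and $x_l$. After conjugating by these, we may assume $|x_l|\le1/4$ and $|x_i|\le\Lambda^{-3}/4$. Apply in order
\[
x_l\leftarrow x_l+g(x_j)/T,\qquad x_i\leftarrow e^{Tx_l}x_i,\qquad x_l\leftarrow x_l-g(x_j)/T,\qquad x_i\leftarrow e^{-Tx_l}x_i.
\]
The composition multiplies $x_i$ by $e^{g(x_j)}$. Throughout, $|x_l|\le1/2$ and $|x_i|\le1/4$. The first and third maps are shears. The other two are flows of $\pm x_lx_ie_i$ for time $T$.

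On $\{|x_i|,|x_l|\le1\}$ this field agrees with one of $\B$-norm $C$, by polarization and (\ref{eq:taylor}). For $\Hrf$, conjugate these two flows by dilating the other coordinates by $1/(2\sqrt d\,\Lambda)$. The trajectories then lie in $B_1$, and Lemma \ref{lem:rf}(ii) applies. The extra cost is at most $Cd^{3/2}\log\Lambda$.
\end{proof}

\subsection{Transport to a histogram}\label{app:hist}

Let $U$ be the uniform measure on $[-\frac12,\frac12]^d$.

\begin{proposition}\label{prop:hist}
Let $q\ge1$ be an integer and $\delta\in(0,1/2]$. Let $c^1,\dots,c^n$ be distinct points of $\{-q,\dots,q\}^d$, with probabilities $p_j\ge\delta(2q+1)^{-d}$ summing to one. There is a composition of $\Lambda_k$-gates, with $\Lambda_k\ge d$ and $\sum_k\log\Lambda_k\le Cd\log(dq/\delta)$, with the following property. On a set of $U$-measure at least $1-\delta$, the input to the $k$th gate lies in $[-\Lambda_k,\Lambda_k]^d$, and the composition agrees with a map that sends $U$ to the histogram $\sum_jp_j(\delta_{c^j}*U)$.
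\end{proposition}
\begin{proof}
Partition $[-\frac12,\frac12]$ into intervals of lengths $p_j$ and midpoints $m_j$. Write a point of the cube as $x_1=m_j+p_j\xi_1$ and $x_i=\xi_i$ for $i\ge2$. Under $U$, the index $j$ has law $p$, and $\xi$ is independent of it with law $U$. So it is enough to implement $x\mapsto c^j+\xi$. Put $\eta=\delta/(2d)$ and $I=[-\frac12+\eta,\frac12-\eta]$. The \emph{good} set $\{\xi\in I^d\}$ has measure at least $1-\delta$, and we consider only good points.

Let $Q=8q$, and give cell $j$ the address $y_j=\sum_{i=1}^dc_i^jQ^{1-i}$. The numbers $Q^{d-1}y_j$ are distinct integers. Apply four gates:
\begin{enumerate}
\item Dilate $x_d$ by $Q^{1-d}$.
\item Add $y_j$ to $x_d$, reading $j$ from $x_1\in m_j+p_jI$.
\item Subtract $m_j$ from $x_1$, reading $j$ from $x_d\in y_j+Q^{1-d}I$.
\item Multiply $x_1$ by $1/p_j$, again reading $j$ from $x_d$.
\end{enumerate}
The intervals in gate 2 are at mutual distance at least $\eta\min_jp_j$. Those in gates 3 and 4 are at mutual distance at least $\eta Q^{1-d}$. Using tables, all four are therefore $\Lambda$-gates with $\Lambda=(dq/\delta)^{Cd}$.

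Write $c=c^j$ and $s_i=\sum_{l\ge i}c_lQ^{i-l}+Q^{i-d}\xi_d$. The state is now $(\xi_1,\dots,\xi_{d-1},s_1)$. For $i<d$,
\[
|s_i-c_i|\le\frac{q+1/2}{Q-1}\le\frac14,\qquad Q(s_i-c_i)=s_{i+1}.
\]
Let $g$ be the table equal to $a$ on $a+I$ for each integer $|a|\le q$. For $i=1,\dots,d-1$, apply
\[
x_i\leftarrow x_i+g(x_d),\qquad x_d\leftarrow x_d-g(x_i),\qquad x_d\leftarrow Qx_d.
\]
These three gates turn $(x_i,x_d)=(\xi_i,s_i)$ into $(c_i+\xi_i,s_{i+1})$. They are $\Lambda$-gates with $\Lambda=(dq/\delta)^C$. Since $s_d=c_d+\xi_d$, the final state is $c+\xi$. Between gates, all coordinates lie in $[-q-1,q+1]$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:upper})]
Assume $\delta\le1/4$ and $M(\nu)<\infty$. Put $M=\max\{M(\nu),3\sqrt d\}$, $h=\delta/(dM)$ and $q=\lceil M/(\delta h)\rceil$.

Average the density of $\nu$ over the cubes of side $h$ centered on $h\mathbb Z^d$. This operation is the product of $d$ one-dimensional averages. Each is a contraction of $L^1$ and moves $\nu$ by at most $h\|\nabla\nu\|$. The total change is thus at most $dhM=\delta$.

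The cubes with index outside $\{-q,\dots,q\}^d$ have total mass at most $\delta$, by Markov's inequality. So do the remaining cubes of mass less than $\delta(2q+1)^{-d}$. Discard both kinds and renormalize. The resulting histogram is within $3\delta$ of $\nu$.

Proposition \ref{prop:hist} and Lemma \ref{lem:gate}, followed by the homothety of ratio $h$, now give a flow whose endpoint map $F_\nu$ satisfies $\TV((F_\nu)_\#U,\nu)\le4\delta$. Its length is at most $Cd^{5/2}\log(dM/\delta)$ in $\Hrf$, or $Cd\log(dM/\delta)$ in $\B$. Construct $F_{\gamma_d}$ in the same way.

The fields are globally Lipschitz, so these maps are homeomorphisms, and reversing a flow does not change its length. Thus $F_\nu\circ F_{\gamma_d}^{-1}$ is the endpoint map of a flow of the required length. It sends $\gamma_d$ to within $8\delta$ of $\nu$.
\end{proof}

\begin{remark}[Bounded trace]\label{rem:trace}
In the flows of Lemma \ref{lem:gate}, no coordinate exceeds the largest of $1$ and its absolute values at the two ends. Conjugate all gates of Proposition \ref{prop:hist} by the homothety of ratio $1/(q+1)$, which only changes the constants. The good trajectories then stay in $[-1,1]^d$ between an initial and a final homothety.

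Suppose that $R\ge\sqrt d$ and that $\gamma_d$ and $\nu$ give mass at most $\delta$ to the complement of $B_R$. Then all but $O(\delta)$ of the trajectories stay in $B_R$. We may therefore multiply the drifts by a smooth radial cutoff $\chi$, equal to $1$ on $B_R$ and $0$ outside $B_{2R}$. So the Stein bound in (\ref{eq:upper}) holds, with error $O(\delta)$, for the rotation-equivariant kernel $\chi(x)k_{\mathrm{rf}}(x,y)\chi(y)$, whose trace is at most $CR^2$ everywhere.
\end{remark}

\subsection{Complex measures in a small Barron ball}\label{app:gap}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
For $f:\{\pm1\}^{d-1}\to\{\pm1\}$, let $\mu_f$ be uniform on the graph of $f$ in $\{\pm1\}^d$. The Gilbert--Varshamov bound gives a set $\mathcal F$ of at least $\exp(2^d/16)$ functions with $\TV(\mu_f,\mu_{f'})\ge1/4$ for $f\ne f'$.

Adding $\mathcal N(0,I_d/(100d))$ to a sample of $\mu_f$ preserves all signs with probability at least $0.99$, and gives a measure with $M\le Cd$. By (\ref{eq:upper}), there is $\nu_f$, reached by a flow of $\B$-length at most $\ell=Cd\log d$, under which the law of the sign vector is within $0.02$ of $\mu_f$. Any measure within $1/20$ of $\nu_f$ has a sign law within $0.07$ of $\mu_f$, and therefore determines $f$.

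\textbf{(i).} As in the proof of Corollary \ref{cor:learn}, the measures with $\Cost_\B^{1/40}\le E$ are all within $1/20$ of a list of $\exp((dE)^C)$ laws. If they include half of the $\nu_f$, then $(dE)^C\ge c2^d$.

\textbf{(ii).} Suppose that more than half of the $\nu_f$ have a generator $G_f$ with at most $m$ nodes, counting inputs and outputs. All these generators fit in one complete feedforward architecture with $m$ inputs and $O(m^2)$ weights, evaluated by $O(m^2)$ arithmetic operations and comparisons. A class described by $p$ real parameters and $t$ such operations has VC dimension $O(pt)$ \cite{GJ}. So the sign of each output ranges over a class of VC dimension $O(m^4)$.

Draw $n=400\cdot2^d$ Gaussian inputs. The empirical sign law of $G_f$ has expected total variation error at most $\frac12\sqrt{2^d/n}=1/40$. Hence some fixed choice of inputs has error at most $1/20$ for at least $|\mathcal F|/4$ of these generators. Their empirical sign laws are within $0.12$ of the respective $\mu_f$, so their $n\times d$ sign matrices are distinct. By the Sauer--Shelah lemma there are at most $(n+1)^{Cm^4d}$ such matrices. Therefore $m^4d^2\ge c2^d$.

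\textbf{(iii).} By (\ref{eq:basic}), and mollification as in Section \ref{app:growth}, each $\nu_f$ has density at most $e^\ell$ and second moment at most $4de^{2\ell}$. Its differential entropy is thus at least $-\ell$, while any mixture of the $\nu_f$ has entropy at most $d\ell+Cd$. One sample therefore carries at most $Cd\ell$ nats of information about a uniform $f\in\mathcal F$. A successful learner identifies $f$, so by Fano's inequality it needs at least $c2^d/(d\ell)$ samples.
\end{proof}

\end{document}
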